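# On Bounding the Error of Nested Monte Carlo Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rainforth, Cornish, Yang, Warrington and Wood bounded the mean squared error of nested Monte Carlo at any depth of nesting, for both Lipschitz and smooth integrands. We give a one-page proof of all four bounds in their main theorem, with the same constants. The simplification comes from expanding each integrand about the conditional mean of the inner estimator instead of its target. The theorem then reduces to three scalar inequalities per level, which hold for all sample sizes and need only second moments. The argument also quantifies the remainder terms and tightens the bounds for a single nesting.

## 1 Introduction

Expectations of non-linear functions of other expectations arise in experimental design, risk measurement and probabilistic programming. Nested Monte Carlo (NMC) estimates them by replacing every expectation with a sample average. Each non-linearity turns the noise of the level below it into bias, so an error analysis must follow both through the levels.

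The basic result on this question is Theorem 3 of Rainforth et al. (2018). With $N_k$ samples at depth $k=0,\dots,D$, it gives a mean squared error (MSE) of order $\sum_{k\ge0}1/N_k$ for Lipschitz integrands and $1/N_0+(\sum_{k\ge1}1/N_k)^2$ for smooth ones, with explicit leading constants.

The original proof follows ten families of auxiliary functions of the sampling history, and most of its difficulty lies in the smooth case. There the integrand is expanded about the true inner expectation, with a cubic remainder. The quadratic term contains the squared bias of the inner estimator, which has to be argued away at every level. The remainder is estimated using third and fourth moments, although the theorem assumes only second moments.

We expand about the *mean of the inner estimator*. The linear term then averages to zero, and the rest is bounded by a variance. The bias therefore obeys a linear recursion in $L^1$, with no squared bias and no cubic term. The complete proof, in Appendix A, uses only elementary properties of conditional expectation, the triangle inequality and the first-order Taylor bound.

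### 1.1 Related Work

A single level of nesting was analyzed by Hong and Juneja (2009), Gordy and Juneja (2010) and Fort et al. (2017), among others. Hu et al. (2020, Section 3.2) give a short finite-sample treatment of that case for bounded integrands. Their Lemma 3.1 is the standard Taylor bound on the Jensen gap, which we also use. With one level of nesting the inner estimator is unbiased, so its mean and its target coincide and the difficulty above does not arise.

For repeated nesting, the only proof known to us of the theorem with its stated constants is that of Rainforth et al. (2018). We take from it the bias–variance decomposition, the use of the triangle inequality for the variance, the Lipschitz recursion and the idea of following the expected absolute bias. Our Lipschitz case is a condensed form of theirs. What we add is the change of expansion point, which lets the whole argument be carried out with unconditional norms.

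More recently, Şen et al. (2026) obtained finite-sample guarantees with the same two rates for vector-valued integrands. We have compared our work with their announced results but not with their proofs, and we claim no priority for finite-sample bounds as such. They and Syed and Wang (2023) also construct multilevel estimators with better rates. Our subject is the plain NMC estimator.

## 2 Problem Formulation

Fix a depth $D\ge1$, a random path $y^{(0:D)}$ with $y^{(k)}\sim p(\cdot\mid y^{(0:k-1)})$, and measurable real-valued functions $f_k(y^{(0:k)},w)$ for $0\le k\le D$. The innermost function $f_D$ does not depend on $w$. Starting from $\gamma_{D+1}=I_{D+1}=0$, the targets and their estimators are

$$
\gamma_k\big(y^{(0:k-1)}\big)=\mathbb E\Big[f_k\big(y^{(0:k)},\gamma_{k+1}(y^{(0:k)})\big)\,\Big|\,y^{(0:k-1)}\Big],
$$

$$
I_k\big(y^{(0:k-1)}\big)=\frac1{N_k}\sum_{n=1}^{N_k}f_k\Big(y^{(0:k-1)},y^{(k)}_n,I_{k+1}\big(y^{(0:k-1)},y^{(k)}_n\big)\Big).
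$$

The $y_n^{(k)}$ are independent draws from $p(\cdot\mid y^{(0:k-1)})$, and each call to $I_{k+1}$ uses fresh samples. The aim is to bound $\mathbb E[(I_0-\gamma_0)^2]$.

To suppress the arguments, draw one path $y^{(0:D)}$ and, for each $k$, run the depth-$k$ estimator at $y^{(0:k-1)}$ with fresh samples. Call the result $I_k$ and its target $\gamma_k$. Write $f_k(w)$ for $f_k(y^{(0:k)},w)$, and $\mathbb E_k$ for expectation under the conditional law given $y^{(0:k-1)}$, so that $\mathbb E_0=\mathbb E$. The definitions now say that $\gamma_k=\mathbb E_kf_k(\gamma_{k+1})$ and that

$$
\text{given }y^{(0:k-1)},\ \ I_k\text{ is the average of }N_k\text{ independent copies of }f_k(I_{k+1}).\tag{1}
$$

The norms $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ are always unconditional.

## 3 Convergence of Nested Monte Carlo

The idea can be seen in a single step. Let $X$ estimate a number $\gamma$, and let $f$ satisfy $|f'|\le K$ and $|f''|\le C$. Passing through the value $f(\mathbb EX)$ gives

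$$
|\mathbb Ef(X)-f(\gamma)|\le\frac C2\operatorname{Var}X+K\,|\mathbb EX-\gamma|.
$$

Thus variance creates new bias through $C$, existing bias is passed on through $K$, and there is no cross term. We apply this at each level.

The following is Theorem 3 of Rainforth et al. (2018), with the orders of the remainders made explicit.

**Theorem 1.** *Suppose that $w\mapsto f_k(y^{(0:k)},w)$ is $K_k$-Lipschitz for every $y^{(0:k)}$ and $k<D$, and that*

$$
\varsigma_k:=\|f_k(\gamma_{k+1})-\gamma_k\|_2<\infty\qquad(0\le k\le D).
$$

*Put $P_k=\prod_{\ell=0}^{k-1}K_\ell$, with $P_0=1$, and $h=\sum_{k=1}^D1/N_k$. Then*

$$
\mathbb E\big[(I_0-\gamma_0)^2\big]\le\frac{\varsigma_0^2}{N_0}+\sum_{k=1}^DP_k^2\frac{\varsigma_k^2}{N_k}+O\!\left(\sqrt h\,\Big(\frac1{N_0}+h\Big)\right).\tag{2}
$$

*Suppose also that $\partial f_k/\partial w$ exists and is $C_k$-Lipschitz in $w$ for $k<D$, as holds when $|\partial^2f_k/\partial w^2|\le C_k$. Then*

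$$
\mathbb E\big[(I_0-\gamma_0)^2\big]\le\frac{\varsigma_0^2}{N_0}+\left(\sum_{k=1}^DP_{k-1}\frac{C_{k-1}\varsigma_k^2}{2N_k}\right)^2+O\!\left(\sqrt h\,\Big(\frac1{N_0}+h^2\Big)\right).\tag{3}
$$

*The implied constants depend only on $D$ and the $\varsigma_k$, $K_k$ and, in (3), $C_k$. For $D=1$, the two sets of hypotheses give respectively*

$$
\mathbb E\big[(I_0-\gamma_0)^2\big]\le\frac{\varsigma_0^2}{N_0}+\frac{4K_0^2\varsigma_1^2}{N_0N_1}+\frac{2K_0\varsigma_0\varsigma_1}{N_0\sqrt{N_1}}+\frac{K_0^2\varsigma_1^2}{N_1},\tag{4}
$$

$$
\mathbb E\big[(I_0-\gamma_0)^2\big]\le\frac{\varsigma_0^2}{N_0}+\frac{C_0^2\varsigma_1^4}{4N_1^2}\Big(1+\frac1{N_0}\Big)+\frac{K_0^2\varsigma_1^2}{N_0N_1}+\frac{2K_0\varsigma_1}{N_0\sqrt{N_1}}\sqrt{\varsigma_0^2+\frac{C_0^2\varsigma_1^4}{4N_1^2}}.\tag{5}
$$

*Proof.* The proof is in Appendix A. ∎

The original statement describes the remainders in (2) and (3) only as asymptotically dominated. Here each is smaller than the corresponding rate by a factor of $\sqrt h$, whatever the relative growth of the $N_k$. The original form of (5) has a further term $O(N_1^{-3})$, which is not needed.

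The constants $K_k$ and $C_k$ are bounds over all $w$. Rainforth et al. call them Lipschitz constants and second derivative bounds, but display the derivatives at $w=\gamma_{k+1}$. The uniform reading is also that of Syed and Wang (2023), and Section 5.1 shows that the theorem is false if the bounds are imposed only at that point.

For a budget $T=\prod_kN_k$, taking all $N_k$ of the same order in (2) gives the rate $O(T^{-1/(D+1)})$. Taking $N_0\propto N_1^2\propto\dots\propto N_D^2$ in (3) gives $O(T^{-2/(D+2)})$.

## 4 Special Cases

In two situations the same calculation gives more than Theorem 1 states.

### 4.1 A Single Nesting

For $D=1$, the proof yields

$$
\mathbb E\big[(I_0-\gamma_0)^2\big]\le\frac1{N_0}\left(\varsigma_0+\frac{K_0\varsigma_1}{\sqrt{N_1}}\right)^2+\min\left\{\frac{K_0^2\varsigma_1^2}{N_1},\ \frac{C_0^2\varsigma_1^4}{4N_1^2}\right\},\tag{6}
$$

where the second entry of the minimum is available in the smooth case. This tightens both (4) and (5).

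### 4.2 At Least Two Samples per Level

The remainder in (2) can be removed by lowering the denominators by one.

**Theorem 2.** *Under the hypotheses of (2), if $N_k\ge2$ for all $k<D$, then*

$$
\mathbb E\big[(I_0-\gamma_0)^2\big]\le\sum_{k=0}^{D-1}P_k^2\frac{\varsigma_k^2}{N_k-1}+P_D^2\frac{\varsigma_D^2}{N_D}.\tag{7}
$$

*Proof.* The proof is in Appendix B. ∎

## 5 Analytic Examples

The two examples below test the hypotheses and the constants. Neither is used in the proofs. In both, $D=1$, the variables $y=y^{(0)}$ and $z=y^{(1)}$ are independent, and $f_1(y,z)=z$.

### 5.1 Derivative Bounds at the Target Do Not Suffice

Let $y\sim\mathrm{Uniform}(0,1)$, $z\sim\mathcal N(0,1)$ and

$$
f_0(y,w)=(y^8+w^4)^{1/4}-y^2.
$$

Then $\gamma_1=\gamma_0=\varsigma_0=0$ and $\varsigma_1=1$. As a function of $w$, $f_0$ is smooth and $1$-Lipschitz, and its first two derivatives vanish at $w=\gamma_1$.

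Put $t=N_1^{-1/2}$ and $c=\mathbb P(|z|\ge2)$. The event $\{y^2\le t,\ |I_1|\ge2t\}$ has probability $c\sqrt t$. Since $f_0(y,w)\ge\max\{0,|w|-y^2\}$, we get $\mathbb EI_0\ge ct^{3/2}$. Hence, for every $N_0$,

$$
\mathbb E\big[(I_0-\gamma_0)^2\big]\ge c^2N_1^{-3/2}.
$$

If $K_0$ were measured only at the target, (4) would assert that the error is zero. If $K_0=1$ were kept and only $C_0$ were measured there, (3) and (5) would assert an error of $O(N_1^{-2})$ for $N_0=N_1^2$. Both assertions are false.

### 5.2 Equality in Theorem 2

Let $y$ and $z$ be uniform on $\{-1,1\}$. Fix $N_0\ge2$ and $N_1=1$, and take $f_0(y,w)=y\,(N_0-1+|w|)$. Then $\gamma_1=\gamma_0=0$, $K_0=\varsigma_1=1$ and $\varsigma_0=N_0-1$. The estimator $I_0$ is a sum of $N_0$ independent signs, so both sides of (7) equal $N_0$. In particular, the denominator $N_0-1$ cannot be replaced by $N_0$.

## 6 Conclusions

We have derived the NMC error bounds from one inequality each for the variance, the MSE and the absolute bias of a level. Expanding about the mean of the inner estimator makes the bias recursion linear. All three inequalities hold at finite sample sizes, and asymptotic notation is needed only in the final substitution.

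## Appendix A. Proof of Theorem 1 – Error Bounds at Any Depth

Let $m_k=\mathbb E_kI_k$, and measure the error, spread and bias at depth $k$ by the numbers

$$
e_k=\|I_k-\gamma_k\|_2,\qquad v_k=\|I_k-m_k\|_2,\qquad b_k=\|m_k-\gamma_k\|_1.
$$

Set $K_D=0$ and note that $e_{D+1}=0$. The triangle inequality and the Lipschitz condition give

$$
\|f_k(I_{k+1})-\gamma_k\|_2\le\varsigma_k+K_ke_{k+1}.\tag{8}
$$

By (1), (8) and downward induction, every $e_k$ is finite, so the conditional means and variances below exist. By (1) we also have $m_k=\mathbb E_kf_k(I_{k+1})$, so

$$
m_k-\gamma_k=\mathbb E_k\big[f_k(I_{k+1})-f_k(\gamma_{k+1})\big].\tag{9}
$$

Averaging $N_k$ independent copies divides the conditional variance by $N_k$, and the conditional mean minimizes the mean squared deviation. With (8), this gives

$$
N_kv_k^2=\|f_k(I_{k+1})-m_k\|_2^2\le\|f_k(I_{k+1})-\gamma_k\|_2^2\le(\varsigma_k+K_ke_{k+1})^2.\tag{10}
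$$

**Lipschitz Case.** The bias–variance decomposition, followed by Jensen's inequality and the Lipschitz condition in (9), gives

$$
e_k^2=v_k^2+\|m_k-\gamma_k\|_2^2\le v_k^2+K_k^2e_{k+1}^2.\tag{11}
$$

Iterating,

$$
e_0^2\le\sum_{k=0}^DP_k^2v_k^2.\tag{12}
$$

**Smooth Case.** Let $k<D$. Taylor's bound about $m_{k+1}$ reads

$$
\big|f_k(I_{k+1})-f_k(m_{k+1})-f_k'(m_{k+1})(I_{k+1}-m_{k+1})\big|\le\frac{C_k}2(I_{k+1}-m_{k+1})^2.
$$

Given $y^{(0:k)}$, the function $f_k$ and the numbers $m_{k+1}$ and $\gamma_{k+1}$ are fixed, so the linear term vanishes under $\mathbb E_{k+1}$. Adding the Lipschitz bound on $f_k(m_{k+1})-f_k(\gamma_{k+1})$, we obtain

$$
\big|\mathbb E_{k+1}\big[f_k(I_{k+1})-f_k(\gamma_{k+1})\big]\big|\le\frac{C_k}2\,\mathbb E_{k+1}\big[(I_{k+1}-m_{k+1})^2\big]+K_k|m_{k+1}-\gamma_{k+1}|.
$$

By (9), the tower property and Jensen's inequality, the left side has expectation at least $b_k$. Hence

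$$
b_k\le\frac{C_k}2v_{k+1}^2+K_kb_{k+1}.\tag{13}
$$

We have $b_D=0$ by (9). Also, $m_0-\gamma_0$ is a constant, so its $L^1$ and $L^2$ norms agree. Iterating (13) therefore gives

$$
e_0^2=v_0^2+b_0^2\le v_0^2+\left(\sum_{k=1}^DP_{k-1}\frac{C_{k-1}}2v_k^2\right)^2.\tag{14}
$$

**Substituting the Variances.** Recall that $1/N_k\le h\le D$ for $k\ge1$. If $e_{k+1}^2=O(h)$, then (10) gives

$$
v_k^2\le\frac{\varsigma_k^2+O(\sqrt h)}{N_k},\tag{15}
$$

and for $k\ge1$, (11) then gives $e_k^2=O(h)$. Since $e_{D+1}=0$, (15) holds for all $0\le k\le D$ by downward induction.

Inserting (15) in (12) proves (2). Inserting it in (14) proves (3), because the sum inside the square in (3) is $O(h)$ and the sum in (14) exceeds it by at most $O(h^{3/2})$.

Finally, let $D=1$. Then $e_1^2=v_1^2=\varsigma_1^2/N_1$, so (10) gives $v_0^2\le(\varsigma_0+K_0\varsigma_1/\sqrt{N_1})^2/N_0$. Now (12) and (14) give (6). Expanding the square in (6) and comparing term by term gives (4) and (5). ∎

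## Appendix B. Proof of Theorem 2 – Removing the Remainder

Fix $k<D$, and put $\Delta=f_k(I_{k+1})-f_k(\gamma_{k+1})$ and $s=\|\Delta-\mathbb E_k\Delta\|_2$. By (9),

$$
f_k(I_{k+1})-m_k=\big(f_k(\gamma_{k+1})-\gamma_k\big)+\big(\Delta-\mathbb E_k\Delta\big).
$$

The equality in (10), the triangle inequality and the Cauchy–Schwarz inequality give

$$
v_k^2\le\frac{(\varsigma_k+s)^2}{(N_k-1)+1}\le\frac{\varsigma_k^2}{N_k-1}+s^2.
$$

Since $s^2+\|\mathbb E_k\Delta\|_2^2=\|\Delta\|_2^2\le K_k^2e_{k+1}^2$, it follows that

$$
e_k^2=v_k^2+\|\mathbb E_k\Delta\|_2^2\le\frac{\varsigma_k^2}{N_k-1}+K_k^2e_{k+1}^2.
$$

Iterating and using $e_D^2=\varsigma_D^2/N_D$ proves (7). ∎
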